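# The Power Method as a Mirror Map: Near-Optimal Rounds and Communication for Distributed Trace Norm Learning with a Relaxed Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed minimization of a smooth convex loss over $d\times m$ matrices of bounded trace norm. We show that a fixed number of randomly started power iterations, suitably rescaled, is an unbiased estimator of the gradient of a norm close to a Schatten norm. This identifies the convex problem that a rescaled distributed Frank-Wolfe method solves with a constant number of power iterations. It also lets us use the power method as the mirror map of an accelerated algorithm. If the output may exceed the prescribed radius by a fixed factor $1+\delta$, this algorithm reaches expected error $\varepsilon$ in $\tilde O(\varepsilon^{-1/2})$ rounds, with $\tilde O((d+m)/\varepsilon)$ numbers exchanged per worker. With stochastic gradients it uses $\tilde O(\varepsilon^{-2})$ samples. For fixed $\delta$ and in high dimension, the three bounds are optimal up to logarithmic factors: the rounds and samples among first-order methods, and the communication among all protocols.

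## 1 Introduction

The trace norm is the standard convex surrogate for the rank in multi-task and multi-class learning. When the data are spread over $N$ workers, it leads to the problem

$$
\min_{W\in\mathbb R^{d\times m}}F(W)=\sum_{j=1}^N F_j(W)\quad\text{s.t. }\|W\|_*\le\mu, \tag{1}
$$

where only worker $j$ knows $F_j$. Throughout, $F$ is convex on $\mathbb R^{d\times m}$, and its gradient is $\beta$-Lipschitz from the trace norm to the operator norm. Smoothness in the Frobenius norm implies this condition.

Accelerated gradient methods solve (1) in about $\varepsilon^{-1/2}$ rounds, but their messages are full matrices. Zheng, Bellet and Gallinari (2018) proposed DFW-Trace, a Frank-Wolfe (FW) method that finds its rank-one updates by a distributed power method. Its messages are vectors. However, its general guarantee needs a number of power iterations that grows linearly with the epoch, and about $\varepsilon^{-2}$ rounds in total. Their experiments are much more favorable: one or two iterations per epoch work well, and sometimes give a lower test error than exact updates.

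This leaves two questions. What does a truncated power method compute? And do short messages have to cost more rounds? We answer the second question for the following relaxation of (1), which suits learning because $\mu$ is a tuning parameter.

**Definition 1.** A random matrix $W$ is an *$(\varepsilon,\delta)$-solution* if $\|W\|_*\le(1+\delta)\mu$ almost surely and $\mathbb E F(W)\le\min_{\|U\|_*\le\mu}F(U)+\varepsilon$.

Our contributions are as follows.

1. After a scalar rescaling, the output of the power method is an unbiased gradient of a norm, and this norm is smooth at shifted matrices (Theorem 1). With $K$ iterations per epoch, rescaled DFW-Trace therefore minimizes $F$ over an explicit convex set. This set is a Schatten ball of exponent $4K/(4K-1)$, up to a factor $2^{1/(2K)}$ in the radius (Theorem 2).

2. We give an accelerated algorithm whose number of power iterations per epoch depends neither on $\varepsilon$ nor on the size or spectrum of the gradients (Theorem 3). For fixed $\delta$, it finds an $(\varepsilon,\delta)$-solution in $\tilde O(\sqrt{\beta\mu^2/\varepsilon})$ rounds, with $\tilde O((d+m)\beta\mu^2/\varepsilon)$ numbers exchanged per worker. It also handles stochastic gradients, a combination that Zheng et al. left open.

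3. Standard arguments show that these bounds are tight up to logarithms, for fixed $\delta$ and in high dimension (Proposition 7). The round bound is for first-order methods.

To our knowledge, no earlier method attains the round bound and the communication bound together. We do not improve the known rates for the exact constraint $\delta=0$.

Section 2 gives background, and Section 3 presents the results. Section 4 discusses related work, and Section 5 gives the lower bounds. Full proofs are in the appendices.

## 2 Background

### 2.1 Distributed Frank-Wolfe

In one *round*, every worker sends a message to a master, which then broadcasts a reply. Workers share a random seed. If a matrix is a sum of local matrices, it can be applied to a vector in one round.

At epoch $t$, DFW-Trace sets $G=\nabla F(W^t)$ and draws $v_0$ uniformly from the unit sphere of $\mathbb R^m$. It then multiplies alternately by $G$ and $G^\top$, normalizing each product. After $K$ iterations it holds unit vectors

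$$u\propto G(G^\top G)^{K-1}v_0,\qquad v\propto(G^\top G)^Kv_0,$$

and updates

$$W^{t+1}=(1-\gamma)W^t-\gamma\mu\,uv^\top,\qquad \gamma=\tfrac{2}{t+2}. \tag{2}$$

We denote the successive normalizing constants by $\rho_1,\dots,\rho_{2K}$, so that $u^\top Gv=\rho_{2K}$. If $G=0$, we replace $uv^\top$ by zero.

### 2.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_r$ for the Schatten $r$-norm. Let $n=d+m$, and assume $n\ge8$. The dilation of $M\in\mathbb R^{d\times m}$ is the symmetric matrix

$$\bar M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$

Its eigenvalues are the numbers $\pm\sigma_i(M)$ and possibly zeros. Given an integer $k\ge2$, we set $q=2k$ and $p=q/(q-1)$. The notation $\tilde O$ hides logarithmic factors.

Let $D_F(W',W)=F(W')-F(W)-\langle\nabla F(W),W'-W\rangle$. If a convex $F$ is $\beta$-smooth for a norm $|\cdot|$ with dual norm $|\cdot|^\circ$, then (Nesterov, 2018, Theorem 2.1.5)

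$$\tfrac1{2\beta}\big(|\nabla F(W')-\nabla F(W)|^\circ\big)^2\le D_F(W',W)\le\tfrac\beta2|W'-W|^2. \tag{3}$$

### 2.3 Applications

Both tasks of Zheng et al. satisfy our assumption in the Frobenius norm. For multi-task least squares, $F(W)=\frac12\|XW-Y\|_F^2$ and $\beta=\|X\|^2$. For the averaged multinomial logistic loss with features of norm at most one, $\beta=1/2$. In the latter case, the gradient of a single sample has norm at most $\sqrt2$.

## 3 Accelerated Trace Norm Minimization with Fixed Depth

### 3.1 Baseline Strategies

Table 1 lists the costs of existing methods when each matrix-vector product takes one round. Those with vector messages need about $1/\varepsilon$ rounds or more. They either take $1/\varepsilon$ sequential steps, or take $\varepsilon^{-1/2}$ steps that each apply a polynomial of degree $\varepsilon^{-1/2}$.

**Table 1.** Costs for error $\varepsilon$. The parameters $\beta,\mu,\delta$ and the gradient bound are fixed, and logarithms are omitted.

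| Method | Radius | Gradients | Rounds | Numbers per worker |
|---|---|---|---|---|
| Accelerated gradient | $\mu$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ | $dm\,\varepsilon^{-1/2}$ |
| DFW-Trace | $\mu$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $n\,\varepsilon^{-2}$ |
| FW with Lanczos | $\mu$ | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ | $n\,\varepsilon^{-3/2}$ |
| Accelerated exponential sketch (Wang, 2021) | $\mu$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ | $n\,\varepsilon^{-3/2}$ |
| FW with a relative-error oracle | $(1+\delta)\mu$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $n\,\varepsilon^{-1}$ |
| **Algorithm 1** | $(1+\delta)\mu$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ | $n\,\varepsilon^{-1}$ |

### 3.2 What the Power Method Computes

Let $X$ be a symmetric $n\times n$ matrix, and let $g$ be uniform on the unit sphere. Define

$$\Psi(X)=\mathbb E\|X^kg\|^{1/k},\qquad A(X,g)=\frac{(X^{k-1}g)(X^kg)^\top}{\|X^kg\|^{2-1/k}}.$$

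The matrix $A(X,g)$ is the outer product of the last two power iterates, with an unusual normalization.

**Theorem 1 (Power norm).** *Let $k\ge2$. Parts 1 and 2 hold in every dimension $n$, and part 3 holds for $n\ge8$.*

1. *$\Psi$ is a norm, and $(4n)^{-1/q}\|X\|_q\le\Psi(X)\le n^{-1/q}\|X\|_q$.*
2. *If $X\ne0$, then $\|A(X,g)\|_*\le1$ almost surely and $\mathbb E A(X,g)=\nabla\Psi(X)$.*
3. *If at least $n/2$ eigenvalues of $X$ are at least $s>0$, then for every symmetric $H$,*

$$\nabla^2\Psi(X)[H,H]\le\frac{3q}{s}\,n^{-2/q}\|H\|_q^2.$$

*Sketch.* In the eigenbasis of $X$, the function $\Psi$ is an average of weighted $\ell_q$ norms. The main step bounds the off-diagonal part of its Hessian by exchanging two coordinates of $g$. See Appendix A. ∎

We first apply this to DFW-Trace. Take $k=2K$, so that $q=4K$, and define

$$\Psi_K(G)=\mathbb E\|(G^\top G)^Kv_0\|^{1/(2K)},\qquad \mathcal B_K=\{W:\langle W,G\rangle\le\mu\Psi_K(G)\text{ for all }G\}.$$

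By *rescaled DFW-Trace* we mean (2) with $uv^\top$ multiplied by

$$\omega=(\rho_1\cdots\rho_{2K})^{1/(2K)}/\rho_{2K}.$$

The master already knows these constants.

**Theorem 2 (Implicit regularization).** *Fix $K\ge1$ and $\|W^0\|_*\le\mu$, and let $F_K=\min_{\mathcal B_K}F$.*

1. *The set $\mathcal B_K$ lies in the trace norm ball of radius $\mu$, and*
$$\{\|W\|_p\le(4m)^{-1/q}\mu\}\subseteq\mathcal B_K\subseteq\{\|W\|_p\le m^{-1/q}\mu\}.$$
2. *DFW-Trace with $K$ iterations per epoch, rescaled or not, satisfies $\mathbb EF(W^t)-F_K\le8\beta\mu^2/(t+2)$ for $t\ge1$.*
3. *The rescaled version also satisfies $\mathbb EF(W^t)\ge F_K$ for $t\ge1$. If $F$ is $\alpha$-strongly convex in the Frobenius norm and $W_K$ is its minimizer on $\mathcal B_K$, then*
$$\mathbb E\|W^t-W_K\|_F^2\le\frac{16\beta\mu^2}{\alpha(t+2)}.$$

The proof is in Appendix B. As an example, take $m=1000$ and $K=2$, a setting used by Zheng et al. Then $\mathcal B_K$ lies between the Schatten-$8/7$ balls of radii $0.35\mu$ and $0.43\mu$. Truncating the power method thus changes the regularizer, and the rescaled method solves the new problem at the usual FW rate.

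### 3.3 Proposed Approach

**Algorithm.** Acceleration needs an oracle whose mean varies smoothly with its input. Part 3 of Theorem 1 provides one once we add a multiple of the identity. Algorithm 1 therefore runs the power method on $sI+\bar M$, where $M$ is a weighted sum of past negative gradients. Each worker keeps its own share of $M$, so this matrix is never transmitted.

> **Algorithm 1.**
> **Input:** radius $\mu$, depth $k\ge2$, block size $b$, number of epochs $T$, shift $s>0$.
>
> Set $\nu=(4n)^{1/(2k)}\mu$ and $W^0=0$. Worker $j$ sets $\Theta_j^0=0$ and computes its local gradient $G_j^0$ at $W^0$.
>
> For $t=1,\dots,T$:
>
> 1. **Worker $j$:** set $M_j^t=\Theta_j^{t-1}-tG_j^{t-1}$.
> 2. **All:** draw the same independent uniform unit vectors $x_1^0,\dots,x_b^0\in\mathbb R^n$.
> 3. For $l=1,\dots,k$, and for all $i$ in parallel: **worker $j$** sends $\bar M_j^tx_i^{l-1}$, and the **master** broadcasts $x_i^l=sx_i^{l-1}+\sum_j\bar M_j^tx_i^{l-1}$.
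> 4. **All:** split $y=x_i^{k-1}$ and $z=x_i^k$ into parts $(y_1,y_2),(z_1,z_2)\in\mathbb R^d\times\mathbb R^m$, and set $S_i^t=(y_1z_2^\top+z_1y_2^\top)/\|z\|^{2-1/k}$.
> 5. **All:** set $W^t=(1-\gamma_t)W^{t-1}+\gamma_t\frac\nu b\sum_iS_i^t$, where $\gamma_t=\frac2{t+1}$.
> 6. **Worker $j$:** compute its local gradient $G_j^t$ at $W^t$, and set $\Theta_j^t=\Theta_j^{t-1}-tG_j^t$.
>
> **Output:** $W^T$.

The algorithm uses $kT$ rounds. Each worker sends and receives $nkbT$ numbers, and the output has rank at most $2bT$.

**Analysis.** The gradients may be stochastic. We assume that $G^t=\sum_jG_j^t$ equals $\nabla F(W^t)+\xi^t$, where $\xi^t$ has mean zero given everything computed before it and $\mathbb E\|\xi^t\|^2\le\sigma^2$. Exact gradients correspond to $\sigma=0$.

We set $\beta_k=\beta$ in general. If $F$ is $\beta$-smooth in the Frobenius norm, we may instead set $\beta_k=(2/n)^{1/k}\beta$.

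**Theorem 3 (Convergence).** *Let $k\ge2$, $\ell=\min\{2k,\ln(4n)\}$, and*

$$s=2k\Big(24\beta_k\nu+\sigma\sqrt{12T^3/\ell}\Big).$$

*Then $\|W^T\|_*\le\nu$ almost surely. For every $U$ with $\|U\|_p\le\mu$, and in particular for every $U$ with $\|U\|_*\le\mu$,*

$$\mathbb EF(W^T)-F(U)\le\frac{49\,\ell\beta_k\nu^2}{T^2}+\frac{18\,\beta\nu^2}{bT}+\frac{14\sqrt\ell\,\sigma\nu}{\sqrt T}.$$

*Sketch.* The mean of $S_i^t$ is the gradient of $\Phi(M)=\Psi(sI+\bar M)-s$ at $M=\sum_jM_j^t$. This potential has smoothness $O(k/s)$, and its range as a regularizer is $O(s\ell/k)$. The product of the two is $O(\log n)$ for every $k$, so it supports an accelerated analysis. A leave-one-out argument bounds the error caused by using only $b$ vectors. See Appendix C. ∎

The depth $k$ controls how far $\nu$ is from $\mu$. It does not need to grow with $T$. From now on, let $\kappa=\beta\mu^2/\varepsilon$, and assume $\kappa\ge1$.

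**Corollary 4 (Logarithmic depth).** *For $\delta\in(0,1]$, Algorithm 1 finds an $(\varepsilon,\delta)$-solution with $T=O(\sqrt{\kappa\log n})$ gradient evaluations per worker. It uses*

$$O\big(\delta^{-1}\sqrt\kappa\,\log^{3/2}n\big)\ \text{rounds}\quad\text{and}\quad O\big(\delta^{-1}n\,(\kappa+\sqrt{\kappa\log n})\log n\big)\ \text{numbers per worker}.$$

*Suppose instead that we only have independent unbiased sample gradients, whose errors have mean squared operator norm at most $\sigma_1^2$. Then the same rounds and communication suffice, with $O(\sigma_1^2\mu^2\varepsilon^{-2}\log^2n+T)$ samples in total.*

*Proof.* Take $k=\max\{2,\lceil\ln(4n)/(2\ln(1+\delta))\rceil\}$, so that $\nu\le(1+\delta)\mu$. For a large constant $C$, take $T=\lceil C\sqrt{\kappa\ln n}\rceil$ and $b=\lceil C\kappa/T\rceil$, and apply Theorem 3.

For independent centered matrices and $r\ge2$, the smoothness inequality of Ball, Carlen and Lieb (1994) gives $\mathbb E\|\sum_i\xi_i\|_r^2\le(r-1)\sum_i\mathbb E\|\xi_i\|_r^2$. With $r=2\ln n$, an average of $B$ sample gradients has $\sigma^2=O(\sigma_1^2\log n/B)$. Choose $B$ so that the last term in Theorem 3 is at most $\varepsilon/3$. ∎

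A constant depth removes the logarithms from the number of rounds, at the price of a larger radius and longer messages.

**Corollary 5 (Constant depth).** *Let $F$ be $\beta$-smooth in the Frobenius norm, with exact gradients, and fix $k\ge2$. In $O_k(\sqrt\kappa)$ rounds, and with $O_k(n^{1+1/k}\kappa)$ numbers per worker, Algorithm 1 returns $W$ such that*

$$\|W\|_*\le(4n)^{1/(2k)}\mu,\qquad \mathbb EF(W)\le\min_{\|U\|_p\le\mu}F(U)+\varepsilon.$$

*Proof.* Here $\beta_k\nu^2=8^{1/k}\beta\mu^2$ and $\ell\le2k$. Take $T=\lceil C\sqrt{k\kappa}\rceil$ and $b=\lceil C(4n)^{1/k}\kappa/T\rceil$. ∎

**Remark 1 (Feasible outputs).** If Corollary 4 is applied with radius $\mu/(1+\delta)$, the output is feasible for (1). By convexity, it satisfies

$$F(0)-\mathbb EF(W)\ge\frac{F(0)-F^*}{1+\delta}-\varepsilon,$$

where $F^*$ is the optimal value of (1). For an unconstrained problem with a minimizer of trace norm at most $\mu$, both corollaries give an ordinary $\varepsilon$-minimizer in expectation.

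**Remark 2 (High probability).** The function $V(r)=\min_{\|U\|_*\le r}F(U)$ is convex and nonincreasing. Apply Corollary 4 with radius $(1+\delta)\mu$ and slack $\delta/(1+\delta)$. Put

$$\Delta=V((1+\delta)\mu)-V((1+2\delta)\mu),\qquad Y=F(W)-V((1+2\delta)\mu)\ge0.$$

Then $\mathbb EY\le\Delta+\varepsilon$, and convexity gives $V(\mu)-V((1+2\delta)\mu)\ge2\Delta$. By Markov's inequality, $F(W)\le V(\mu)+2\varepsilon$ with probability at least $1/2$. If $F$ can be evaluated, keeping the best of $r$ parallel runs lowers the failure probability to $2^{-r}$.

### 3.4 Implementation

In both applications of Section 2.3, a local gradient has the form $X_j^\top R_j$, where $R_j$ is a matrix of residuals. The matrix $M_j^t$ has the same form. A worker can therefore store one running sum of residuals, and each product costs about as much as a power iteration of DFW-Trace.

The algorithm also tolerates inexact power iterates. Write $X=sI+\sum_j\bar M_j^t$, and let $L$ bound $\|\nabla F\|$ on the trace norm ball of radius $\nu$.

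**Proposition 6.** *Take $\beta_k=\beta$. In step 4, replace $y$ and $z$ by approximations with errors at most $\zeta\|X\|^{k-1}$ and $\zeta\|X\|^k$, computed separately for each $i$. Scale $S_i^t$ down if its trace norm exceeds one. Then Theorem 3 holds with an additional error $O(L\nu(n\zeta)^{1/3})$.*

Appendix D proves this and derives two consequences.

- **Finite precision.** If the local gradients are bounded, logarithmically many bits per number suffice in Corollary 4.
- **Lanczos.** In exact arithmetic, $O(\sqrt{k\log(1/\zeta)})$ Lanczos steps can replace the $k$ power iterations. The costs in Corollary 4 become $\tilde O(\sqrt{\kappa/\delta})$ rounds and $\tilde O(n\kappa/\sqrt\delta)$ numbers. With $\delta$ of order $\varepsilon/(L\mu)$, Remark 1 recovers the costs of the exponential sketch in Table 1 for the exact problem.

## 4 Related Work

The use of FW with approximate eigenvectors goes back to Hazan (2008); see also Jaggi (2013). Oracles with relative error were analyzed by Shalev-Shwartz, Gonen and Shamir (2011) and by Temlyakov (2015). Part 2 of Theorem 2 follows that type of argument. The exact description of the limit in part 3 appears to be new. Faster FW variants exist under curvature and rank assumptions (Allen-Zhu et al., 2017; Garber, 2026), which we do not make.

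The closest work on the technical side is that of Carmon, Duchi, Sidford and Tian (2019). They showed that a rank-one sketch of the matrix exponential is, on average, the gradient of the smooth convex function $\mathbb E\log(g^\top e^Xg)$. We take from them the idea of an averaged potential, and the use of the spectral Hessian formula to analyze it. Wang (2021, Section 2.6.3) used parallel exponential sketches in an accelerated method. Dubois-Taine et al. (2022) obtained acceleration from parallel linear minimizations, and Lan and Zhou (2016) from sequential ones. In these methods, the spectral computation becomes deeper as $\varepsilon$ decreases. Our potential is homogeneous before the shift, which is why a polynomial of fixed degree suffices however large the accumulated gradient becomes.

Schatten norms are classical regularizers for mirror descent (Kakade, Shalev-Shwartz and Tewari, 2012). Jambulapati, Li and Tian (2020) used integer Schatten exponents with sketching for packing problems. Our outer loop is the known combination of optimism with anytime averaging (Cutkosky, 2019; Joulani et al., 2020).

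Some dependence on $n$ and $\delta$ is expected, because a linear objective already amounts to finding a leading singular pair. Lower bounds for such spectral problems are given by Simchowitz, El Alaoui and Recht (2018) and by Kacham and Woodruff (2023). Arjevani and Shamir (2015) prove an $\varepsilon^{-1/2}$ round lower bound for distributed methods that obey a span restriction but may solve local subproblems.

## 5 Lower Bounds

The following bounds use standard constructions. We include them to check that the relaxed radius does not invalidate them. The second uses the chain construction of Woodworth and Srebro (2016). By transposition, we may assume $d\ge m$.

**Proposition 7.** *Each statement concerns the worst case over convex functions that are $\beta$-smooth in the Frobenius norm. Error means $\mathbb EF(W)-\min_{\|U\|_*\le\mu}F(U)$.*

1. *Suppose the master holds no data and must output $W$. In any randomized protocol with error at most $\varepsilon$, some worker must send at least $0.45\,d\min\{m,\lfloor\kappa/16\rfloor\}$ bits in the worst case.*
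2. *Suppose a randomized algorithm queries $F$ and $\nabla F$ at no more than $Q$ points in each of $R$ rounds. Suppose its queries and output have trace norm at most $\nu$, where $\nu\ge\mu$. If $d\ge C(\nu/\mu)^2R^3\log(2QR)$ for a universal constant $C$, its error is at least $\beta\mu^2/(64(R+1)^2)$.*
3. *Suppose an algorithm sees only $B$ sample gradients with noise level $\sigma_1$, and outputs $W$ with $\|W\|_*\le2\mu$. Its error is at least $\sigma_1\mu/(8\sqrt B)$.*

The proof is in Appendix E. For fixed $\delta$, in high dimension and with $\kappa=O(m)$, Corollary 4 matches all three bounds up to logarithms. The comparison in bits uses the finite-precision version of Section 3.4. Part 2 does not cover protocols that use the local functions in arbitrary ways.

## 6 Conclusion

A truncated power method is an exact stochastic gradient oracle for a norm close to a Schatten norm. This describes the effect of a constant number of power iterations in Frank-Wolfe. It also shows that, with a fixed relative slack in the radius, smooth trace norm learning can have the round complexity of accelerated gradient descent together with near-minimal communication.

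We have not determined the best joint dependence of the rounds on $\varepsilon$ and $\delta$. For DFW-Trace without rescaling we prove only an upper bound on the objective, and we do not identify a limit. We have not tested Algorithm 1 experimentally.

## Appendix A: Proof of Theorem 1

We recall two published facts. Let $\phi$ be a norm on $\mathbb R^n$ that is invariant under signed permutations and is $C^2$ away from zero.

**Fact A** (von Neumann; Lewis, 1995). Applying $\phi$ to the singular values defines a matrix norm. At a nonzero matrix with singular value decomposition $\sum_i\sigma_ia_ib_i^\top$, its gradient is $\sum_i\partial_i\phi(\sigma)\,a_ib_i^\top$.

**Fact B** (Lewis and Sendov, 2001). Applying $\phi$ to the eigenvalues defines an orthogonally invariant function of symmetric matrices, which is $C^2$ away from zero. At $X=\operatorname{diag}(x)\neq0$ its gradient is $\operatorname{diag}(\nabla\phi(x))$. If the $x_i$ are distinct, its Hessian in direction $H$ is

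$$\sum_{i,j}\partial_{ij}\phi(x)H_{ii}H_{jj}+\sum_{i\ne j}\frac{\partial_i\phi(x)-\partial_j\phi(x)}{x_i-x_j}H_{ij}^2. \tag{4}$$

By rotational invariance, we may assume $X=\operatorname{diag}(x)$. Then

$$\Psi(X)=\phi(x):=\mathbb EZ^{1/q},\qquad Z=\sum_ix_i^qg_i^2.$$

Since $\sum_ig_i^2=1$, Jensen's inequality gives

$$\sum_ig_i^2|x_i|^r\le Z^{r/q}\qquad(0\le r\le q). \tag{5}$$

The derivatives of $Z^{1/q}$ with respect to $x$ are

$$\partial_iZ^{1/q}=x_i^{q-1}g_i^2Z^{1/q-1},$$

$$\partial_{ij}Z^{1/q}=(q-1)\Big(\mathbf 1_{i=j}\,x_i^{q-2}g_i^2Z^{1/q-1}-x_i^{q-1}x_j^{q-1}g_i^2g_j^2Z^{1/q-2}\Big). \tag{6}$$

By (5), they are bounded in absolute value by $1$ and by $2qZ^{-1/q}$ respectively. Near a point with $x_l\ne0$, we have $Z^{-1/q}\le C|g_l|^{-2/q}$, which is integrable because $q\ge4$. Hence $\phi$ is $C^2$ away from zero, and we may differentiate under the expectation.

**Part 1.** The function $\phi$ is an average of weighted $\ell_q$ norms and is invariant under signed permutations. Fact A shows that $\Psi$ is a norm. The upper bound follows from $\mathbb EZ^{1/q}\le(\mathbb EZ)^{1/q}$.

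For the lower bound, normalize so that $\sum_ix_i^q=1$. Concavity gives $Z^{1/q}\ge\sum_ix_i^q|g_i|^{2/q}$. Therefore

$$\phi(x)\ge\mathbb E|g_1|^{2/q}\ge\exp\big(\mathbb E\ln g_1^2/q\big).$$

With $\psi$ the digamma function,

$$\mathbb E\ln g_1^2=\psi(1/2)-\psi(n/2)\ge-1.97-\ln(n/2)\ge-\ln(4n).$$

**Part 2.** By (5) with $r=q-2$,

$$\|A\|_*=\frac{\|X^{k-1}g\|}{\|X^kg\|^{1-1/k}}\le1.$$

The entries of $A$ are $x_i^{k-1}x_j^kg_ig_jZ^{1/q-1}$. Changing the sign of $g_i$ shows that the off-diagonal entries have mean zero. The diagonal entries have mean $\partial_i\phi(x)$. Fact B concludes.

**Part 3.** By continuity of the Hessian, we may increase the $x_i$ slightly and assume that they are distinct.

Let $l\ge n/2$ be the number of $x_i$ that are at least $s$. The sum of the corresponding $g_i^2$ has a beta distribution, or equals one if $l=n$. Its reciprocal has mean $(n-2)/(l-2)$, which is at most $3$ for $n\ge8$. Thus

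$$\mathbb EZ^{-1}\le3s^{-q}. \tag{7}$$

Define the finite nonnegative numbers

$$c_i=\mathbb E[g_i^2Z^{1/q-1}],\qquad w_i=c_ix_i^{q-2},$$

so that $\partial_i\phi=w_ix_i$. We claim that

$$|x_i|\ge|x_j|\quad\Longrightarrow\quad c_i\le c_j. \tag{8}$$

To see this, let $Z'$ be $Z$ with $g_i$ and $g_j$ exchanged. Then $Z-Z'=(x_i^q-x_j^q)(g_i^2-g_j^2)$, and

$$c_i-c_j=\tfrac12\,\mathbb E\big[(g_i^2-g_j^2)(Z^{1/q-1}-Z'^{\,1/q-1})\big]\le0,$$

because $z\mapsto z^{1/q-1}$ is decreasing.

We now bound the quotients in (4). If $x_ix_j\le0$, the quotient equals

$$\frac{w_i|x_i|+w_j|x_j|}{|x_i|+|x_j|}\le\max\{w_i,w_j\}.$$

If $x_i$ and $x_j$ have the same sign and $|x_i|>|x_j|$, then (8) bounds it by

$$c_i\,\frac{|x_i|^{q-1}-|x_j|^{q-1}}{|x_i|-|x_j|}\le(q-1)w_i.$$

Every quotient is therefore at most $(q-1)(w_i+w_j)$.

The subtracted term in (6) is positive semidefinite, so the first sum in (4) is at most $(q-1)\sum_iw_iH_{ii}^2$. With $h_i=(H^2)_{ii}$, we obtain

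$$\nabla^2\Psi(X)[H,H]\le2(q-1)\sum_iw_ih_i.$$

Put $Y=\sum_ig_i^2h_i^{q/2}$. Hölder's inequality with weights $g_i^2$ gives $\sum_ig_i^2x_i^{q-2}h_i\le Z^{1-2/q}Y^{2/q}$. Applying Hölder's inequality again, now to the expectation and using $3/q\le1$, gives

$$\sum_iw_ih_i\le\mathbb E[Z^{-1/q}Y^{2/q}]\le(\mathbb EZ^{-1})^{1/q}(\mathbb EY)^{2/q}.$$

Jensen's inequality gives $h_i^{q/2}\le(H^q)_{ii}$, so $\mathbb EY\le\|H\|_q^q/n$. The result follows from (7) and $2\cdot3^{1/q}\le3$. ∎

## Appendix B: Proof of Theorem 2

Use the function $\phi$ of Appendix A in dimension $m$, with $k=2K$. Then $\Psi_K(G)=\phi(\sigma(G))$, where the singular values are padded with zeros if necessary. Hence $\Psi_K$ is a norm, and

$$(4m)^{-1/q}\|G\|_q\le\Psi_K(G)\le m^{-1/q}\|G\|_q\le\|G\|.$$

Duality gives part 1.

Let $G\ne0$. We have $\rho_1\cdots\rho_k=\|(G^\top G)^Kv_0\|$, and therefore

$$\omega\,uv^\top=\frac{G(G^\top G)^{K-1}v_0\,\big((G^\top G)^Kv_0\big)^\top}{\|(G^\top G)^Kv_0\|^{2-1/k}}.$$

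The computation in part 2 of Appendix A, carried out in the singular bases of $G$, shows that $\omega\le1$. Together with Fact A, it also shows that $\mathbb E[\omega\,uv^\top]=\nabla\Psi_K(G)$. Moreover,

$$\langle uv^\top,G\rangle\ge\langle\omega\,uv^\top,G\rangle=(\rho_1\cdots\rho_k)^{1/k},$$

and the right side has mean $\Psi_K(G)$.

In either version, the update direction $S$, which is $-\mu uv^\top$ or $-\mu\omega uv^\top$, thus satisfies $\|S\|_*\le\mu$ and

$$\mathbb E[\langle S,G\rangle\mid W^t]\le-\mu\Psi_K(G)\le\langle U,G\rangle\qquad\text{for all }U\in\mathcal B_K.$$

This also holds when $G=0$.

Let $e_t=\mathbb EF(W^t)-F_K$. Convexity and (3) give

$$e_{t+1}\le\frac{t}{t+2}\,e_t+\frac{8\beta\mu^2}{(t+2)^2}.$$

Part 2 follows by induction, since $(t+1)(t+3)\le(t+2)^2$.

The gradient of a norm lies in the dual unit ball. In the rescaled version, every update direction therefore has conditional mean in $\mathcal B_K$. The first step size is one, so $\mathbb EW^t\in\mathcal B_K$ for $t\ge1$. Jensen's inequality then gives $e_t\ge0$.

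Finally, strong convexity gives

$$e_t\ge\langle\nabla F(W_K),\mathbb EW^t-W_K\rangle+\tfrac\alpha2\,\mathbb E\|W^t-W_K\|_F^2.$$

The inner product is nonnegative by the optimality of $W_K$, which proves part 3. ∎

## Appendix C: Proof of Theorem 3

We use the dual pair of norms

$$\|H\|_{[q]}=n^{-1/q}\|\bar H\|_q=(2/n)^{1/q}\|H\|_q,\qquad\|W\|_{[p]}=(n/2)^{1/q}\|W\|_p.$$

They satisfy $\|H\|_{[q]}\le\|H\|$ and $\|W\|_{[p]}\ge\|W\|_*$. Also $\|W\|_F\le(2/n)^{1/q}\|W\|_{[p]}$. For either choice of $\beta_k$, the function $F$ is therefore $\beta_k$-smooth for $\|\cdot\|_{[p]}$.

**Lemma 8.** *The function $\Phi(M)=\Psi(sI+\bar M)-s$ is convex and has $\Phi(0)=0$. It has the following properties.*

1. *$\|\nabla\Phi(M)\|_{[p]}\le1$, and $\Phi(M+H)\le\Phi(M)+\langle\nabla\Phi(M),H\rangle+\frac{3q}{2s}\|H\|_{[q]}^2$.*
2. *If $\|U\|_p\le\mu$, then $\nu\Phi(M)\ge\langle M,U\rangle-\nu s\ell/q$.*
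3. *Given the past, the matrices $S_i^t$ are independent, have trace norm at most one, and have mean $Z^t:=\nabla\Phi(M^t)$, where $M^t=\sum_jM_j^t$.*

*Proof.* Convexity follows because $\Psi$ is a norm, and $\Phi(0)=0$ because $\Psi(sI)=s$.

By Theorem 1, $|\Phi(M+H)-\Phi(M)|\le\Psi(\bar H)\le\|H\|_{[q]}$. At least half of the eigenvalues of any dilation are nonnegative. So part 3 of Theorem 1 applies along every segment, which proves property 1.

For property 2, choose a nonnegative vector $w$ with $\|w\|_p=1$ and $\sum_iw_i\sigma_i(M)=\|M\|_q$. Since $\sum_iw_i\ge1$,

$$\|sI+\bar M\|_q\ge\sum_iw_i(s+\sigma_i(M))\ge s+\|M\|_q.$$

Theorem 1 and the identity $\nu(4n)^{-1/q}=\mu$ give $\nu\Phi(M)\ge\mu\|M\|_q-(\nu-\mu)s$. It remains to note that

$$1-\mu/\nu\le\min\{1,\ln(4n)/q\}=\ell/q.$$

For property 3, observe that $\langle S_i^t,H\rangle=\langle A(sI+\bar M^t,x_i^0),\bar H\rangle$ for every $H$. Since $\|\bar H\|=\|H\|$, the claim follows from part 2 of Theorem 1. ∎

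In particular, $\|W^t\|_*\le\nu$ for all $t$. Write

$$S^t=\tfrac1b\sum_iS_i^t,\qquad\nabla^t=\nabla F(W^t),\qquad\Theta^t=\sum_j\Theta_j^t=-\sum_{r=1}^trG^r,\qquad a_t=\tfrac{t(t+1)}2.$$

Set $D_1=D_F(W^1,W^0)$, and $D_t=D_F(W^{t-1},W^t)$ for $t\ge2$.

**Step 1: averaging.** The update gives $a_{t-1}(W^t-W^{t-1})=t(\nu S^t-W^t)$. Hence

$$a_{t-1}\big(F(W^t)-F(W^{t-1})\big)=t\langle\nabla^t,\nu S^t-W^t\rangle-a_{t-1}D_t.$$

For $t=1$, both sides are zero. Add the inequality $t(F(W^t)-F(U))\le t\langle\nabla^t,W^t-U\rangle$ and sum over $t$:

$$a_T\big(F(W^T)-F(U)\big)\le\sum_{t=1}^Tt\langle\nabla^t,\nu S^t-U\rangle-\sum_{t=2}^Ta_{t-1}D_t. \tag{9}$$

**Step 2: the random vectors.** Condition on the past before epoch $t$. Let $W^{t,i}$ be $W^t$ with $S_i^t$ replaced by $Z^t$. It is independent of $S_i^t$, and $\|W^t-W^{t,i}\|_*\le2\gamma_t\nu/b$. Therefore

$$\mathbb E\langle\nabla^t,S_i^t-Z^t\rangle=\mathbb E\langle\nabla^t-\nabla F(W^{t,i}),S_i^t-Z^t\rangle\le4\beta\gamma_t\nu/b.$$

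Averaging over $i$ gives

$$\mathbb E\langle\nabla^t,\nu S^t-\nu Z^t\rangle\le4\beta\gamma_t\nu^2/b. \tag{10}$$

Since $t\gamma_t\le2$, replacing every $S^t$ by $Z^t$ in (9) costs at most $8\beta\nu^2T/b$ in expectation. The matrix $Z^t$ is determined before $\xi^t$, so we may then replace $\nabla^t$ by $G^t$ at no cost.

**Step 3: the potential.** We have $\Theta^t=M^t-t(G^t-G^{t-1})$ and $\Theta^{t-1}=M^t+tG^{t-1}$. Smoothness and convexity of $\Phi$ at $M^t$ give

$$\Phi(\Theta^t)\le\Phi(M^t)-t\langle Z^t,G^t-G^{t-1}\rangle+\frac{3q}{2s}\,t^2\|G^t-G^{t-1}\|_{[q]}^2,$$

$$\Phi(M^t)\le\Phi(\Theta^{t-1})-t\langle Z^t,G^{t-1}\rangle.$$

Add these inequalities, sum over $t$, and apply property 2 of Lemma 8 to $\Theta^T$. The result is

$$\sum_{t=1}^Tt\langle G^t,\nu Z^t-U\rangle\le\frac{\nu s\ell}q+\frac{3q\nu}{2s}\sum_{t=1}^Tt^2\|G^t-G^{t-1}\|_{[q]}^2. \tag{11}$$

**Step 4: cancellation.** By (3) and the noise assumption,

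$$\mathbb E\|G^t-G^{t-1}\|_{[q]}^2\le2\,\mathbb E\|\nabla^t-\nabla^{t-1}\|_{[q]}^2+8\sigma^2\le4\beta_k\mathbb ED_t+8\sigma^2.$$

Since $s\ge24q\beta_k\nu$, the resulting coefficient of $\mathbb ED_t$ in (11) is at most $t^2/4$. For $t\ge2$ this is at most $a_{t-1}$, so the negative term in (9) cancels it.

For $t=1$, condition on $G^0$. Then $W^1=\nu S^1$ has mean $\nu Z^1$, so

$$\mathbb ED_1=D_F(\nu Z^1,0)+\mathbb ED_F(W^1,\nu Z^1).$$

The first term is at most $\beta_k\nu^2/2$, by (3) and Lemma 8. By convexity, the second is at most

$$\mathbb E\langle\nabla^1-\nabla F(\nu Z^1),W^1-\nu Z^1\rangle,$$

which is at most $4\beta\nu^2/b$ by (10).

Collecting the terms gives

$$a_T\big(\mathbb EF(W^T)-F(U)\big)\le\frac{\nu s\ell}q+\frac{12q\nu\sigma^2T^3}s+\frac{\beta_k\nu^2}8+\frac{9\beta\nu^2T}b.$$

With the stated value of $s$, the first two terms sum to at most $24\ell\beta_k\nu^2+7\nu\sigma\sqrt\ell\,T^{3/2}$. Dividing by $a_T\ge T^2/2$ proves the theorem. ∎

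## Appendix D: Proof of Proposition 6 and Its Consequences

We first bound the expected trace norm error of one matrix $S_i^t$. It is always at most $2$, so we may assume $n\zeta\le1$. The definition of $S_i^t$ is invariant under positive scaling of $X$, so we may also assume $\|X\|=1$.

Let $g_1$ be the coordinate of the starting vector along a leading eigenvector of $X$. Then $\|z\|\ge|g_1|$ and $\|y\|,\|z\|\le1$. Put $\tau=(\zeta/\sqrt n)^{1/3}$, which is at least $2\zeta$.

On the event $|g_1|\ge\tau$, the map $(y,z)\mapsto yz^\top/\|z\|^{2-1/k}$ is $O(\tau^{-2})$-Lipschitz in trace norm within distance $\zeta$ of the exact pair. Passing to $S_i^t$ does not increase the error, and scaling into the unit ball at most doubles it. The complementary event has probability $O(\tau\sqrt n)$. The expected error is therefore

$$\eta=O(\zeta\tau^{-2}+\tau\sqrt n)=O\big((n\zeta)^{1/3}\big).$$

Let $\tilde Z^t$ be the conditional mean of the computed matrices. Then $\|\tilde Z^t\|_*\le1$ and $\|\tilde Z^t-Z^t\|_*\le\eta$. Step 2 of Appendix C holds with $\tilde Z^t$ in place of $Z^t$. So does the bound on $\mathbb ED_1$, because $\beta_k=\beta$. Replacing $\tilde Z^t$ by $Z^t$ then adds at most $a_TL\nu\eta$ to (9). This proves the proposition. ∎

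**Finite precision.** Suppose each product $Xx$ is computed with error at most $\zeta\|X\|\|x\|/(2k)$, where $\zeta\le1$. After $l\le k$ products, the error is at most

$$\big((1+\zeta/(2k))^l-1\big)\|X\|^l\le\zeta\|X\|^l.$$

If the local gradients have norm at most $L'$, then $\|M_j^t\|\le2T^2L'$, while $\|X\|\ge s$. Floating-point messages with

$$O\big(\log(nNkT(1+L'/s)/\zeta)\big)$$

bits per number therefore suffice.

**Lanczos.** In $r+1$ rounds, the master can compute an orthonormal basis $Q$ of $\operatorname{span}\{g,Xg,\dots,X^rg\}$ and the matrix $J=Q^\top XQ$. For every polynomial $P$ of degree at most $r$, we have $P(X)g=QP(J)Q^\top g$. Also $\|J\|\le\|X\|$.

On $[-1,1]$, the monomial $x^l$ is within $2e^{-r^2/(2l)}$ of a polynomial of degree at most $r$ (Sachdeva and Vishnoi, 2014, Theorem 3.3). For $l\in\{k-1,k\}$, it follows that

$$\|X^lg-QJ^lQ^\top g\|\le4e^{-r^2/(2k)}\|X\|^l.$$

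Thus $r=\lceil\sqrt{2k\ln(4/\zeta)}\rceil$ suffices.

## Appendix E: Proof of Proposition 7

**Part 1.** Let $r=\min\{m,\lfloor\kappa/16\rfloor\}$, and assume $r\ge1$. Let the first $r$ columns of $U$ have independent uniform entries $\pm\mu/(r\sqrt d)$, and let the other columns be zero. Each nonzero column has norm $\mu/r$, so $\|U\|_*\le\mu$. Give $F(W)=\frac\beta2\|W-U\|_F^2$ to one worker, and the zero function to the others.

Error at most $\varepsilon$ implies $\mathbb E\|W-U\|_F^2\le\mu^2/(8r)$. Each wrong sign contributes at least $\mu^2/(r^2d)$ to this quantity. The expected fraction of wrong signs is therefore at most $1/8$. By Fano's inequality for each sign and concavity of the binary entropy $h_2$,

$$I(U;W)\ge rd\,(1-h_2(1/8))\ge0.45\,rd.$$

All of this information comes from the messages of that one worker.

**Part 2.** Draw a uniformly random orthonormal family $v_1,\dots,v_{R+1}$ in $\mathbb R^d$. Set

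$$a=\frac\mu{\sqrt{R+1}},\qquad c=\frac a{3(R+1)},\qquad h(z)=\tfrac12\max\{|z|-c,0\}^2.$$

Write $y_0=a$ and $y_i=v_i^\top We_1$ for $i\ge1$, where $e_1$ is the first basis vector. Define

$$F^{(t)}(W)=\frac\beta4\sum_{i=0}^{t-1}h(y_i-y_{i+1}),\qquad F=F^{(R+1)}.$$

The function $F$ is nonnegative, convex and $\beta$-smooth in the Frobenius norm. It vanishes at $a\sum_iv_ie_1^\top$, which has trace norm $\mu$.

Run the algorithm with round $t$ answered using $F^{(t)}$, and treat the output as a query in round $R+1$. The queries in round $t$ then depend only on $v_1,\dots,v_{t-1}$ and the algorithm's randomness. For each such query and each $i\ge t$, concentration on the sphere gives

$$\mathbb P(|y_i|>c/2)\le2\exp\big(-(d-R)c^2/(8\nu^2)\big).$$

By the assumption on $d$ and a union bound, none of these events occurs with probability at least $1/2$. In that case, $F^{(t)}$ and $F$ have the same value and gradient at every query of round $t$. The run then coincides with the true run, and the output has $|y_{R+1}|\le c/2$.

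For such an output, the average of $|y_i-y_{i+1}|$ is at least $5a/(6(R+1))$. Jensen's inequality gives

$$F(W)\ge\frac\beta8(R+1)\Big(\frac a{2(R+1)}\Big)^2=\frac{\beta\mu^2}{32(R+1)^2}.$$

Taking expectations, and then fixing a suitable family $(v_i)$, proves the claim.

**Part 3.** Let $F_\pm(W)=\pm\eta W_{11}$, where $\eta=\sigma_1/(4\sqrt B)$. Add $N(0,\sigma_1^2)$ noise to the $(1,1)$ entry of each sample gradient. By Pinsker's inequality, the two laws of the samples are within total variation distance $1/4$.

Since $|W_{11}|\le2\mu$, the average of $\mathbb EF_+(W)$ and $\mathbb EF_-(W)$ is at least $-\eta\mu/2$. Both functions have minimum $-\eta\mu$ on the ball of radius $\mu$. One of them therefore has error at least $\eta\mu/2=\sigma_1\mu/(8\sqrt B)$. ∎
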